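# Locally minimax estimation of fixed effects panel data partially linear models with heteroscedastic errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slope of a short fixed effects partially linear panel whose errors are i.i.d. variables scaled by an unknown function of the covariates. Hu, You and Zhou (2017) improved least squares in this model by weighting. We correct least squares by a growing number of characteristic function identities. Assume moments of order 9/2 for the errors and, conditionally, for the effects, Hölder smoothness of the unknown functions, and a design condition. Then our estimator is asymptotically normal, and for every nonnormal error distribution its asymptotic variance is strictly smaller, in every direction, than that of optimally weighted least squares. Assume further sixth moments, an error density, and an error characteristic function without zeros, with a similar condition on the effects when there are two periods. Then no estimator has a smaller local asymptotic minimax risk. An example shows that the gain over weighting can be arbitrarily large.

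*AMS classifications:* primary 62G20; secondary 62H12, 62P20

*Keywords:* Control variates; Fixed effects; Heteroscedastic errors; Local asymptotic minimax; Partially linear

## 1. Introduction

Short panels record many subjects over a few periods. They allow each subject its own intercept, related to the covariates in an unspecified way. A partially linear specification also frees some covariates from any parametric form. With heteroscedastic errors the model is

$$Y_{it}=X_{it}^\top\beta+g(U_{it})+\mu_i+\sigma(V_{it})\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1.1}$$

Here $X_{it}\in\mathbb R^p$, $U_{it}\in[0,1]^{q_1}$ and $V_{it}\in[0,1]^{q_2}$ are observed, and $V_{it}$ may be a function of the other two. The $\nu_{it}$ are i.i.d. with distribution $F$ and are independent of the covariates and the effects. The functions $g$ and $\sigma$, the distribution $F$, and the conditional distribution $G$ of $\mu_i$ given the covariates are all unknown. We estimate $\beta$ when $T\ge2$ is fixed and $n\to\infty$.

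Series estimators for constant $\sigma$ were studied by Baltagi and Li [5] and by Ai, You and Zhou [2]. Hu, You and Zhou [13] estimated $\sigma$ and used it to weight the dummy variables regression. Their main result, Theorem 5 of [13], gives the normal limit of the weighted estimator, whose covariance is no larger than that of the unweighted one.

Optimal weighting is the best one can do when only the conditional mean is restricted; see Chamberlain [9] and Ai and Chen [1]. We write $\Omega_{\rm GLS}$ for the resulting covariance. Recent efficiency results of Botosaru and Powell [8] for short panels are also relative to a conditional moment model, and they note that the structural model may impose more.

Model (1.1) does impose more. In a single cross section, independence of the errors can be used to beat least squares without knowing their density [6,18,21]. In (1.1), however, $\mu_i$ cannot be estimated consistently, so the errors cannot be recovered. The laws $F$ and $G$ are accessible only by deconvolution [3,14,17], at rates that may be logarithmic. Functional differencing [7] removes $G$ when the error law is parametric. Argañaraz and Escanciano [4] characterize orthogonal moments in models where both laws are unknown, including Kotlarski's model. We know of no earlier work that determines or attains the smallest possible variance in (1.1).

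We construct an estimator $\hat\beta_n$ and a matrix $\Omega$ with the following properties.

1. Under Assumptions 1–3, $\hat\beta_n$ is uniformly asymptotically normal, with asymptotic covariance at most $\Omega$. For every nonnormal $F$, the matrix $\Omega_{\rm GLS}-\Omega$ is positive definite (Theorems 2 and 3).
2. Suppose also that $F$ has a density, that sixth moments exist, and that certain characteristic functions do not vanish (Assumptions 4 and 6). Then $\Omega$ gives the exact local asymptotic minimax risk, and $\hat\beta_n$ attains it (Theorem 5).
3. In an explicit example, $\Omega=\Omega_{\rm GLS}/I(F)$, where $I(F)$ is the Fisher information for location (Theorem 6).

The covariates may be serially dependent, and in one dimension $g$ and $\sigma$ need only Hölder smoothness above one. On the other hand, we use higher moments than Assumption 1 of [13], and we impose a moment bound on $\mu_i$, which [13] does not need.

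Several ingredients are borrowed. The ratio that recovers $F$ is the usual form of Kotlarski's argument [14,17]. Reaching efficiency through many moment conditions goes back to Feuerverger and McDunnough [11] and Newey [18]. The link between overidentifying restrictions and variance reduction is developed by Chen and Santos [10]. Regressing replicate estimates on control variates is a simulation technique [15], and our pilots use standard series and cross-fitting arguments [19,20].

Two steps are particular to this paper. One is a family of polynomial identities that removes $F$ and $G$ under unknown heteroscedasticity. The other is a proof that this family leaves no information unused.

Section 2 introduces the pilot estimators and Section 3 the identities. Section 4 defines the estimator and states the main results. Section 5 gives the example and Section 6 concludes. Proofs are in the Appendix.

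## 2. Pilot estimators

For a generic subject we drop the index $i$. Let $X$ be the $T\times p$ matrix of regressors, $U=(U_t)$, $V=(V_t)$, $W=(X,U,V)$ and $Z=(Y,W)$. Put

$$v=\sigma^2,\quad \sigma_t=\sigma(V_t),\quad v_t=\sigma_t^2,\quad m_t=X_t^\top\beta+g(U_t),\quad e=Y-m,\quad M=I_T-T^{-1}\mathbf 1\mathbf 1^\top .$$

Thus $e_t=\mu+\sigma_t\nu_t$. Define

$$\mathcal U_1=\mathbb R^p\times\Big\{h\in L^2[0,1]^{q_1}:\int h=0\Big\},\qquad \mathcal U_2=L^2[0,1]^{q_2}.$$

For $u=(b,h)\in\mathcal U_1$, let $m_u=(X_t^\top b+h(U_t))_t$ and $A_1u=Mm_u$. For $h\in\mathcal U_2$, let $A_2h=\sum_th(V_t)$. The true values are $u_1=(\beta,g)$ and $u_2=v$.

**Assumption 1.** The triples $(W_i,\mu_i,\nu_i)$ are i.i.d. The variables $\nu_1,\dots,\nu_T$ are i.i.d. with mean 0 and variance 1, and are independent of $(W,\mu)$. Moreover $E|\nu_1|^{9/2}\le C_0$ and $E(|\mu|^{9/2}\mid W)\le C_0$.

**Assumption 2.** $E\|X\|^4<\infty$, and each $U_t$ and $V_t$ has a bounded density. For some $c_0>0$, $E|A_ju|^2\ge c_0\|u\|^2$ for all $u\in\mathcal U_j$, $j=1,2$.

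**Assumption 3.** For a given $\alpha>1$, the functions $g$ and $v$ lie in Hölder balls of radius $C_0$ and orders $\alpha q_1$ and $\alpha q_2$. Also $\int g=0$ and $v\ge1/C_0$.

The inequality in Assumption 2 holds, for example, if $U$ and $V$ each have a joint density bounded away from zero and $E[\{X-E(X|U)\}^\top M\{X-E(X|U)\}]$ is nonsingular. From now on $\mathcal U_j$ carries the equivalent inner product $E\{(A_ju)^\top A_ju'\}$.

The law $Q$ of $W$ is fixed but unknown. Let $\Theta$ be the set of $\theta=(\beta,g,v,F,G)$ satisfying Assumptions 1 and 3, and let $P_\theta$ be the law of $Z$. Choose $\gamma\in(1/(2\alpha),1/2)$ and set

$$K=n^\gamma,\qquad L=\lceil\ln n\rceil,\qquad R=\lceil e^{\sqrt{\ln n}}\rceil,\qquad k=\lfloor n/(3R)\rfloor .$$

Let $\mathcal U_{jn}\subset\mathcal U_j$ consist of the elements whose function component is piecewise polynomial of degree $\lceil\alpha q_j\rceil$ on a partition into dyadic cubes of equal size, the number of cubes being of order $K$.

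Given disjoint sets $I_1,I_2$ of $k$ subjects, define

$$\tilde u_1=\arg\min_{u\in\mathcal U_{1n}}\sum_{i\in I_1}|MY_i-A_1u(W_i)|^2,\qquad \tilde m=m_{\tilde u_1}, \tag{2.1}$$

$$\tilde u_2=\arg\min_{h\in\mathcal U_{2n}}\sum_{i\in I_2}\Big\{\frac{T}{T-1}|M(Y_i-\tilde m_i)|^2-A_2h(W_i)\Big\}^2 . \tag{2.2}$$

Ties are broken by any measurable rule. Let $\tilde\sigma^2$ be $\tilde u_2$ truncated to $[1/L,L]$. Estimator (2.1) is the pilot of [13] with a different basis.

The errors of these regressions,

$$\varrho_1=Me,\qquad \varrho_2=\frac{T}{T-1}|Me|^2-\sum_tv_t,$$

have conditional mean zero given $W$. For a continuous linear functional $\lambda$ on $\mathcal U_j$ with Riesz representer $u^\lambda$, put

$$\Xi_j[\lambda]=(A_ju^\lambda)^\top\varrho_j .$$

This is the influence function of $\lambda(\tilde u_j)$. Complex functionals are treated through their real and imaginary parts. Let $\psi^{(0)}$ be the $p$-vector obtained from the functionals $(b,h)\mapsto b_1,\dots,b_p$. It is the influence function of the pilot slope.

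## 3. Identities free of the error and effect distributions

Let $\varphi$ be the characteristic function of $F$. Put $\varphi_1(x)=E(\nu_1e^{\mathrm ix\nu_1})$, and $\Lambda=\varphi_1/\varphi$ where $\varphi\ne0$. For $\omega\in\mathbb R^T$, write

$$\Gamma(z)=E(e^{\mathrm iz\mu}\mid W),\qquad \Phi(\omega)=\prod_t\varphi(\sigma_t\omega_t),\qquad \Psi(\omega)=E(e^{\mathrm i\omega^\top e}\mid W)=\Gamma(\mathbf 1^\top\omega)\Phi(\omega).$$

Wherever the right side is defined, independence gives

$$E\{(e_s-e_1)e^{\mathrm i\omega^\top e}\mid W\}=\{\sigma_s\Lambda(\sigma_s\omega_s)-\sigma_1\Lambda(\sigma_1\omega_1)\}\Psi(\omega). \tag{3.1}$$

We eliminate $\Lambda$ from (3.1) by writing it as a ratio and clearing denominators. For $a\in\mathbb R^T$ and $x\in\mathbb R$, let

$$\xi_a=\exp\Big(\mathrm i\sum_t a_te_t/\sigma_t\Big),\qquad \eta_x=\exp\{\mathrm ix(e_1-e^\circ)/\sigma_1\},$$

where $e^\circ=e_3$ if $T\ge3$ and $e^\circ=0$ if $T=2$. For a bounded complex function $w$ of $W$ and $s\in\{2,\dots,T\}$, define

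$$\begin{gathered}\mathsf C=E\{w(e_s-e_1)\xi_a\},\qquad \mathsf B_t=E(w\sigma_t\xi_a),\\ \mathsf N(w,x)=E\{w(e_1-e_2)\eta_x\},\qquad \mathsf D(w,x)=E(w\sigma_1\eta_x).\end{gathered} \tag{3.2}$$

Given two more weights $w_1,w_2$, let $(\mathsf N_1,\mathsf D_1)$ and $(\mathsf N_s,\mathsf D_s)$ be the values of $(\mathsf N,\mathsf D)$ at $(w_1,a_1)$ and $(w_2,a_s)$. Put

$$\mathcal M=\mathsf D_s\mathsf D_1\mathsf C-\mathsf N_s\mathsf D_1\mathsf B_s+\mathsf D_s\mathsf N_1\mathsf B_1,\qquad \mathcal M_0=E\{w(e_s-e_1)\}. \tag{3.3}$$

Regard $W$ as a vector and let the weights range over $\exp(\mathrm iy^\top W)$ with $y$ rational. These functions span a dense subspace of $L^2(Q)$. Let $a$ range over rational vectors. List the real and imaginary parts of all the quantities (3.3) as $\mathcal M^{(1)},\mathcal M^{(2)},\dots$, in an order such that the $j$th has $|a|\le j$.

Each expectation above is the mean of a function $\chi$ of $Z$, $m$ and $(v_t)$. Differentiating at fixed $Z$, set

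$$\lambda_1^\chi(u)=E\sum_t\frac{\partial\chi}{\partial m_t}m_{u,t},\qquad \lambda_2^\chi(h)=E\sum_t\frac{\partial\chi}{\partial v_t}h(V_t).$$

These functionals have norm at most $C(1+|a|)\|w\|_{L^2(Q)}$. Define

$$\mathrm{IF}[\chi]=\chi-E\chi+\Xi_1[\lambda_1^\chi]+\Xi_2[\lambda_2^\chi].$$

Let $\psi^{(j)}$ be the gradient of the polynomial $\mathcal M^{(j)}$, taken at the true means, applied to the corresponding functions $\mathrm{IF}[\chi]$.

**Theorem 1.** *Under Assumptions 1–3, $\mathcal M=\mathcal M_0=0$ for all choices above, and $E(\psi^{(j)}\mid W)=0$ for every $j$.*

Let $\mathcal H$ be the closed linear span of $\psi^{(1)},\psi^{(2)},\dots$ in $L^2(P_\theta)$. Let $\psi^*$ be the coordinatewise residual of $\psi^{(0)}$ after projection on $\mathcal H$, and define

$$\Omega=\Omega(\theta)=E(\psi^*\psi^{*\top}).$$

## 4. Control variate estimation

Form $R$ disjoint blocks of $3k$ subjects, discarding the rest, and split each block into three folds of size $k$. In block $r$, proceed as follows.

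1. Compute (2.1) on the first fold and (2.2) on the second. On the third, compute the sample means of the functions $\chi$, with $\tilde m$ and $\tilde\sigma$ in place of $m$ and $\sigma$.
2. Rotate the folds cyclically, and average the three slope estimates and the three sets of means. Call the averaged slope $\tilde\beta_r$.
3. Insert the averaged means in $\mathcal M^{(1)},\dots,\mathcal M^{(L)}$ to obtain $\hat{\mathcal M}_r\in\mathbb R^L$.

Let $(\bar\beta,\bar{\mathcal M})$ be the mean of the $R$ vectors $(\tilde\beta_r,\hat{\mathcal M}_r)$. Let $\hat\Sigma$ be $3k$ times their sample covariance matrix, with blocks $\hat\Sigma_{00},\hat\Sigma_{01},\hat\Sigma_{11}$. Define

$$\hat\Pi=\hat\Sigma_{01}(\hat\Sigma_{11}+L^{-1}I_L)^{-1},\qquad \hat\beta_n=\bar\beta-\hat\Pi\bar{\mathcal M},\qquad \hat\Omega_n=(I_p,-\hat\Pi)\,\hat\Sigma\,(I_p,-\hat\Pi)^\top . \tag{4.1}$$

Thus $\hat\beta_n$ is the intercept in a ridge regression of the block slopes on the block identities. It does not depend on $C_0$.

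We measure distance in $\Theta$ by

$$\operatorname{dist}(\theta,\theta')=|\beta-\beta'|+\|g-g'\|_\infty+\|v-v'\|_\infty+\|P_\theta-P_{\theta'}\|_{\rm TV}.$$

**Theorem 2** (Asymptotic normality). *Under Assumptions 1–3 there are uniformly bounded nonrandom matrices $\Omega_n(\theta)$ with the following properties.*

*(i) Uniformly over $\Theta$, the bounded Lipschitz distance between the law of $\sqrt n(\hat\beta_n-\beta)$ and $\mathcal N(0,\Omega_n(\theta))$ tends to zero, and $\hat\Omega_n-\Omega_n(\theta)\to0$ in probability.*

*(ii) If $\theta_n,\theta\in\Theta$ and $\operatorname{dist}(\theta_n,\theta)\to0$, then $\limsup_n c^\top\Omega_n(\theta_n)c\le c^\top\Omega(\theta)c$ for every $c\in\mathbb R^p$.*

To compare with weighting, let $\Delta=\operatorname{diag}(v_1,\dots,v_T)$ and

$$H=\Delta^{-1}-\frac{\Delta^{-1}\mathbf 1\mathbf 1^\top\Delta^{-1}}{\mathbf 1^\top\Delta^{-1}\mathbf 1},\qquad b^\top\Omega_{\rm GLS}^{-1}b=\inf_hE\{m_{(b,h)}^\top Hm_{(b,h)}\}.$$

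The matrix $\Omega_{\rm GLS}$ is the efficiency bound for the restriction $E(Me\mid W)=0$. If $V=U$ and $E(X_t\mid U)$ is the same function of $U_t$ for all $t$, it equals the covariance $(T\Sigma_3)^{-1}$ in Theorem 5 of [13].

**Theorem 3** (Strict improvement). *Under Assumptions 1–3, $\Omega=\Omega_{\rm GLS}$ if $F$ is normal. For every other $F$, the matrix $\Omega_{\rm GLS}-\Omega$ is positive definite.*

The next two results need further conditions at the point $\theta$ under study.

**Assumption 4.** $\varphi$ has no real zero. If $T=2$, then in addition $P\{\Gamma(x/\sigma_1)\ne0\}>0$ for each real $x$.

**Assumption 5.** $F$ has an absolutely continuous density $f$ with $\int(1+x^2)f'^2/f<\infty$.

**Assumption 6.** $F$ has a density, $E\nu_1^6<\infty$, and $E(\mu^6\mid W)$ is bounded. Assumptions 1 and 3 hold at $\theta$ with a constant smaller than $C_0$.

The last requirement can always be met by enlarging $C_0$.

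We now describe $\Omega$ without reference to the estimator. Let $\mathcal T$ be the space of real $S\in L^2(P_\theta)$ with $E(S\mid W)=0$ such that, almost surely and for all $\omega$,

$$E(Se^{\mathrm i\omega^\top e}\mid W)=\Phi(\omega)\{\dot\Gamma(\mathbf 1^\top\omega)+\Gamma(\mathbf 1^\top\omega)\mathcal K(\omega)\}, \tag{4.2}$$

where

$$\mathcal K(\omega)=\sum_t\{\mathrm i\omega_t\dot m_t+\mathrm i\dot\sigma_t\omega_t\Lambda(\sigma_t\omega_t)+\dot\kappa(\sigma_t\omega_t)\}.$$

The terms in (4.2) are free to range as follows:

- $\dot m=m_{\dot u_1}$ for some $\dot u_1=(\dot\beta,\dot g)\in\mathcal U_1$;
- $\dot\sigma_t=\dot v(V_t)/(2\sigma_t)$ for some $\dot u_2=\dot v\in\mathcal U_2$;
- $\dot\kappa$ is a nonrandom $C^2$ function with $\dot\kappa(0)=\dot\kappa'(0)=\dot\kappa''(0)=0$;
- $\dot\Gamma$ is any function, and may depend on $W$.

Equation (4.2) is the formal derivative of the model's conditional characteristic function.

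**Theorem 4** (Limit covariance). *Under Assumptions 1–5, $\Omega$ is positive definite,*

$$\sqrt n(\hat\beta_n-\beta)\rightsquigarrow\mathcal N(0,\Omega),\qquad \hat\Omega_n\to_p\Omega,$$

*and $b^\top\Omega^{-1}b=\min\{ES^2:S\in\mathcal T,\ \dot\beta=b\}$.*

Let $\Theta_\rho=\{\theta'\in\Theta:\operatorname{dist}(\theta',\theta)\le\rho\}$. Let $\mathcal L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$.

**Theorem 5** (Exact local minimax risk). *Under Assumptions 1–4 and 6, for every $c\in\mathbb R^p$,*

$$\begin{aligned}&\lim_{\rho\downarrow0}\liminf_{n\to\infty}\inf_{\hat t_n}\sup_{\theta'\in\Theta_\rho}E_{\theta'}\mathcal L\{\sqrt n(\hat t_n-c^\top\beta')\}\\ &\quad=\lim_{\rho\downarrow0}\limsup_{n\to\infty}\sup_{\theta'\in\Theta_\rho}E_{\theta'}\mathcal L\{\sqrt n\,c^\top(\hat\beta_n-\beta')\}=\int\mathcal L\,d\mathcal N(0,c^\top\Omega c),\end{aligned}$$

*where the infimum is over all estimators.*

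**Remark 1.** The neighbourhoods are held fixed as $n\to\infty$, as in Hájek [12], and the proof uses this. Elements of $\mathcal T$ need not be scores of submodels through $\theta$. We show that adding a little noise turns them, up to a small error, into scores at nearby points of the model. We do not claim that $\Omega$ equals the tangent space bound at $\theta$ itself.

## 5. An example

Write $\ell=-f'/f$ and $I(F)=E\ell(\nu_1)^2$.

**Theorem 6.** *Let Assumptions 1–5 hold. Suppose that, unknown to the statistician, $\sigma$ is constant, $\mu$ is a function of $W$, and $E(MX\mid U,V)=0$. Then*

$$\Omega_{\rm GLS}=\sigma^2\{E(X^\top MX)\}^{-1},\qquad \Omega=\Omega_{\rm GLS}/I(F).$$

The variance is thus divided by the following factors.

| Standardized error law | Normal | Logistic | Laplace | Gamma, shape $a>2$ |
|---|---|---|---|---|
| $I(F)$ | 1 | $\pi^2/9$ | 2 | $a/(a-2)$ |

The last factor is unbounded as $a\downarrow2$.

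The example also shows that differencing out $\mu$ loses information. Let $T=2$. A regular estimator based only on $(Y_2-Y_1,W)$ can gain at most the Fisher information of $(\nu_1-\nu_2)/\sqrt2$, even if $g$, $\sigma$ and $F$ are known. For Laplace errors the difference has, up to scale, density $(1+|x|)e^{-|x|}/4$. The available factor is therefore

$$2\int_0^\infty\frac{x^2e^{-x}}{1+x}\,dx\approx1.19,$$

whereas $\hat\beta_n$ achieves 2.

## 6. Concluding remarks

Under Assumptions 1–3, weighted least squares is efficient in model (1.1) only when the errors are normal. Estimator (4.1) improves on it for every other error law, and is locally minimax under Assumptions 4 and 6.

If $\varphi$ has real zeros, Theorems 2 and 3 still apply, but we have not proved optimality. Our results are asymptotic, and the tuning sequences were chosen for the proofs. We make no claim about small samples.

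## Appendix. Proofs of main results

Let $\mathbb P_I$ denote the average over a set $I$ of subjects, and $\mathbb P_r$ the average over block $r$. Let $P_{jn}$ be the orthogonal projection on $\mathcal U_{jn}$; it converges strongly to the identity. Define $\Xi_{jn}$, $\mathrm{IF}_n$ and $\psi_n^{(j)}$ by replacing each representer $u^\lambda$ with $P_{jn}u^\lambda$. Put $\psi_n=(\psi_n^{(1)},\dots,\psi_n^{(L)})^\top$ and

$$\tau_n=K/k+K^{-\alpha}.$$

The choice of $\gamma$ gives $\sqrt n\,\tau_n\le n^{-\epsilon}$ for some $\epsilon>0$ and all large $n$.

We write $\xi=O_*(x_n)$ if for every $\epsilon>0$ there is $\epsilon'>0$ such that $P_\theta(|\xi|>n^\epsilon x_n)\le n^{-\epsilon'}$ for large $n$, uniformly in $\theta\in\Theta$ and in any further indices. Conditional moment bounds yield such statements by Markov's inequality. The notation is stable under sums and products, absorbs powers of $L$ and $R$, and survives maxima over $n^{o(1)}$ indices.

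We begin with three lemmas.

**Lemma A.1.** *Under Assumptions 1–3, for $j=1,2$ and any continuous linear functional $\lambda$ on $\mathcal U_j$,*

$$\|\tilde u_j-u_j\|^2=O_*(\tau_n),\qquad \lambda(\tilde u_j-u_j)=\mathbb P_{I_j}\Xi_{jn}[\lambda]+O_*(\|\lambda\|\tau_n).$$

*Moreover $\tilde\sigma^2=\tilde u_2$ outside an event of probability at most $n^{-\epsilon}$, for some $\epsilon>0$.*

**Proof.** Piecewise Taylor approximation gives $u_j^*\in\mathcal U_{jn}$ within $CK^{-\alpha}$ of $u_j$ in supremum norm, with the same slope when $j=1$. The piecewise polynomials satisfy $\|h\|_\infty\le C\sqrt K\|h\|_2$. Hence a unit vector $u\in\mathcal U_{jn}$ satisfies

$$|A_ju|\le C(\|X\|+\sqrt K),\qquad E|A_ju|^4\le CK. \tag{A.1}$$

For $j=1$ the same bounds hold for $m_u$. For $j=2$ the term $\|X\|$ is absent.

Let $B$ have columns $A_ju$, with $u$ running through an orthonormal basis of $\mathcal U_{jn}$. Since $B$ has at most $T$ rows, its Frobenius norm obeys the first bound in (A.1). With $\mathcal G=\mathbb P_{I_j}B^\top B$ and $y$ a fixed vector, variance calculations give

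$$E\|\mathcal G-I\|^2\le\frac{CK^2}k,\qquad E|(\mathcal G-I)y|^2\le\frac{CK|y|^2}k,\qquad E|\mathbb P_{I_j}B^\top\varrho_j|^2\le\frac{CK}k. \tag{A.2}$$

As $\gamma<1/2$, we may work on the event $\|\mathcal G-I\|\le1/2$. There $|\mathcal G^{-1}\mathbb P_{I_j}B^\top d|^2\le2\mathbb P_{I_j}|d|^2$ for any response $d$.

The coefficient vector of $\tilde u_j-u_j^*$ is

$$\mathcal G^{-1}\mathbb P_{I_j}B^\top\{\varrho_j+A_j(u_j-u_j^*)+d_j\}, \tag{A.3}$$

where $d_1=0$, $d_2=\frac T{T-1}(|Md_m|^2-2d_m^\top Me)$ and $d_m=\tilde m-m$.

The second term in (A.3) contributes at most $CK^{-\alpha}$. The first contributes $O_*(\sqrt{K/k})$. Let $y$ be the coefficient vector of $P_{jn}u^\lambda$. By (A.2),

$$y^\top(\mathcal G^{-1}-I)\mathbb P_{I_j}B^\top\varrho_j=-\{(\mathcal G-I)y\}^\top\mathcal G^{-1}\mathbb P_{I_j}B^\top\varrho_j=O_*(\|\lambda\|K/k).$$

This proves both expansions for $j=1$.

We next show that $\|d_m\|_{L^4(Q)}^2=O_*(\tau_n)$. By (A.1), the approximation error and the second term of (A.3) contribute at most $C\sqrt K K^{-2\alpha}\le CK^{-\alpha}$.

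At a new design point $W$, the first term of (A.3) contributes $\sum_ic_i\varrho_{1i}$ to $d_m$. The matrices $c_i$ depend only on the covariates, and $\sum_i\|c_i\|^2\le C(\|X\|^2+K)/k$. The conditional fourth moment of this sum is at most $C(\sum_i\|c_i\|^2)^2$, whose $Q$-integral is at most $CK^2/k^2$. The claim follows.

Now let $j=2$ and condition on $I_1$. The quadratic part of $d_2$ contributes $O_*(\|d_m\|_{L^4(Q)}^2)$ to (A.3). The linear part has conditional mean zero given $W$ and contributes $O_*(\sqrt{K/k}\,\|d_m\|_{L^2(Q)})$. Both are $O_*(\tau_n)$, so the argument for $j=1$ applies.

Finally, $\|\tilde u_2-v\|_\infty=O_*(K/\sqrt k+K^{1/2-\alpha})$, which is polynomially small. The truncation is therefore inactive with the stated probability. □

**Lemma A.2.** *Under Assumptions 1–3, uniformly in $r$,*

$$\tilde\beta_r-\beta=\mathbb P_r\psi_n^{(0)}+O_*(\tau_n),\qquad \hat{\mathcal M}_r=\mathbb P_r\psi_n+O_*(\tau_n).$$

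**Proof.** The first statement is Lemma A.1 averaged over the rotations.

For the second, let $\chi$ occur in one of the first $L$ identities, and let $\tilde\chi$ be its version with the pilots inserted. Put $d_v=(\tilde\sigma_t^2-v_t)_t$. Change the variances first and then the mean. The mean enters only through a linear factor and a phase, so

$$|\tilde\chi-\chi|\le L^C(1+|e|)^2(|d_m|+|d_v|),$$

$$\Big|\tilde\chi-\chi-\frac{\partial\chi}{\partial m}d_m-\frac{\partial\chi}{\partial v}d_v\Big|\le L^C(1+|e|)^3(|d_m|^2+|d_v|^2).$$

Condition on the first two folds, and let $I_3$ be the third. Since $E(|e|^4\mid W)\le C$, Lemma A.1 gives

$$\mathbb P_{I_3}\tilde\chi=\mathbb P_{I_3}\chi+\lambda_1^\chi(\tilde u_1-u_1)+\lambda_2^\chi(\tilde u_2-u_2)+O_*(\tau_n+\sqrt{\tau_n/k}).$$

Apply Lemma A.1 to the two functionals and average over the rotations. The estimated mean then equals $E\chi+\mathbb P_r\mathrm{IF}_n[\chi]+O_*(\tau_n)$, and $\mathbb P_r\mathrm{IF}_n[\chi]=O_*(k^{-1/2})$.

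Expand the polynomials (3.3) around the true means, where they vanish by Theorem 1. The remainder is $O_*(\tau_n)$, since $1/k\le\tau_n$. □

For the third lemma, let $S\in L^2(P_\theta)$ be real with $E(S\mid W)=0$. Define $\dot u_j(S)\in\mathcal U_j$ as the representer of $u\mapsto E\{S\varrho_j^\top A_ju\}$. Then

$$E(S\,\Xi_j[\lambda])=\lambda(\dot u_j(S)),\qquad E(S\,\Xi_{jn}[\lambda])=\lambda(P_{jn}\dot u_j(S)). \tag{A.4}$$

Form $\dot m$ and $\dot\sigma_t$ from these elements as in Section 4. Write $\dot\Psi(\omega)=E(Se^{\mathrm i\omega^\top e}\mid W)$. Throughout, $a$ and $\omega$ are related by $a_t=\sigma_t\omega_t$. Put

$$\mathcal R_s=E[S\{e_s-e_1-\sigma_s\Lambda(a_s)+\sigma_1\Lambda(a_1)\}\xi_a\mid W].$$

Since $\varphi'=\mathrm i\Lambda\varphi$, and with $\partial_t=\partial/\partial\omega_t$,

$$\mathcal R_s=-\mathrm i\,\Phi\,(\partial_s-\partial_1)(\dot\Psi/\Phi). \tag{A.5}$$

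For a function $\dot\Lambda$, set

$$J_t^0(x)=\dot m_t+\dot\sigma_t\{\Lambda(x)+x\Lambda'(x)\},\qquad J_t(x)=J_t^0(x)+\sigma_t\dot\Lambda(x).$$

**Lemma A.3.** *Let Assumptions 1–3 hold.*

*(i) If $S\perp\mathcal H$, there are an open interval $\mathcal X\ni0$ and a $C^1$ function $\dot\Lambda$ on it, with $\dot\Lambda(0)=0$, such that almost surely*

$$\mathcal R_s=\{J_s(a_s)-J_1(a_1)\}\Psi(\omega)\qquad\text{for all }a\in\mathcal X^T,\ s=2,\dots,T. \tag{A.6}$$

*(ii) Under Assumption 4, $S\perp\mathcal H$ implies $S\in\mathcal T$, with $\dot\kappa(-x)=\overline{\dot\kappa(x)}$. If Assumption 6 also holds, $\dot\kappa$ is $C^3$.*

*(iii) If $\varphi$ has no real zero and $S\in\mathcal T$, then $S\perp\mathcal H$, and the elements $\dot u_j$ in (4.2) equal $\dot u_j(S)$.*

**Proof.** For a mean $E\chi$ in (3.2), a dot will denote

$$E(S\,\mathrm{IF}[\chi])=E(S\chi)+\lambda_1^\chi(\dot u_1(S))+\lambda_2^\chi(\dot u_2(S)).$$

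Let $\dot{\mathcal M}$ be obtained from these by the chain rule. Suppose $\varphi(a_1)\varphi(a_s)\ne0$. By the proof of Theorem 1, $\mathsf N=\Lambda\mathsf D$ and $\mathsf C=\Lambda(a_s)\mathsf B_s-\Lambda(a_1)\mathsf B_1$. Hence

$$\begin{aligned}\dot{\mathcal M}={}&\mathsf D_s\mathsf D_1\{\dot{\mathsf C}-\Lambda(a_s)\dot{\mathsf B}_s+\Lambda(a_1)\dot{\mathsf B}_1\}\\&-\mathsf D_1\mathsf B_s\{\dot{\mathsf N}_s-\Lambda(a_s)\dot{\mathsf D}_s\}+\mathsf D_s\mathsf B_1\{\dot{\mathsf N}_1-\Lambda(a_1)\dot{\mathsf D}_1\}.\end{aligned} \tag{A.7}$$

To evaluate the first brace, fix $W$ and insert $m+\epsilon\dot m$ and $\sigma_t^\epsilon=\sigma_t+\epsilon\dot\sigma_t$ in the integrand of $\mathsf C-\Lambda(a_s)\mathsf B_s+\Lambda(a_1)\mathsf B_1$. By (3.1), its conditional mean is $w$ times

$$[-\epsilon\dot m_t+\sigma_t\Lambda(a_t\sigma_t/\sigma_t^\epsilon)-\sigma_t^\epsilon\Lambda(a_t)]_{t=1}^{t=s}$$

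times a factor that is smooth in $\epsilon$ and equals $\Psi$ at $\epsilon=0$. Here the brackets denote the value at $t=s$ minus the value at $t=1$. They vanish at $\epsilon=0$, and their derivative there is $-J_s^0(a_s)+J_1^0(a_1)$. Therefore

$$\dot{\mathsf C}-\Lambda(a_s)\dot{\mathsf B}_s+\Lambda(a_1)\dot{\mathsf B}_1=E\big(w[\mathcal R_s-\{J_s^0(a_s)-J_1^0(a_1)\}\Psi]\big). \tag{A.8}$$

(i) The quantity $\dot{\mathcal M}$ is continuous in $a$. It is also trilinear and $L^2(Q)$-continuous in the weights. So $S\perp\mathcal H$ gives $\dot{\mathcal M}=0$ for all real $a$ and all bounded weights.

Choose a symmetric open interval $\mathcal X$ about 0 on which $\varphi\ne0$ and $E(\eta_x\mid W)$ is not almost surely zero. It exists by continuity. For $x\in\mathcal X$, take $w^x=\overline{E(\eta_x\mid W)}$, so that $\mathsf D(w^x,x)=E(\sigma_1|w^x|^2)>0$. Define

$$\dot\Lambda(x)=\frac{\dot{\mathsf N}(w^x,x)-\Lambda(x)\dot{\mathsf D}(w^x,x)}{\mathsf D(w^x,x)}.$$

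Then $\dot\Lambda(-x)=\overline{\dot\Lambda(x)}$. Also $\dot\Lambda(0)=0$, because $S$ is orthogonal to the influence function of $\mathcal M_0$ with $w=1$ and $s=2$.

The $j$th derivatives in $x$ of the integrands are locally dominated by a multiple of

$$|S|(1+|e|)^{j+1}+(|\dot m|+|\dot\sigma|)(1+|e|)^{j+2}.$$

Hence $\dot\Lambda$ is $C^1$, and it is $C^2$ under Assumption 6.

Take $w_1=w^{a_1}$ and $w_2=w^{a_s}$ in (A.7), and use (A.8) and $\mathsf B_t=E(w\sigma_t\Psi)$. We obtain

$$E\big(w[\mathcal R_s-\{J_s(a_s)-J_1(a_1)\}\Psi]\big)=0$$

for every bounded $w$. This proves (A.6) for each $a$, and continuity gives it for all $a$ at once.

(ii) The conditional mean $E(\eta_x\mid W)$ equals $\varphi(x)\varphi(-x\sigma_3/\sigma_1)$ if $T\ge3$, and $\varphi(x)\Gamma(x/\sigma_1)$ if $T=2$. So Assumption 4 allows $\mathcal X=\mathbb R$.

Put $\dot\kappa(x)=\mathrm i\int_0^x\dot\Lambda$. Then $\partial_t\mathcal K=\mathrm iJ_t(a_t)$. By (A.5), equation (A.6) says exactly that

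$$(\partial_s-\partial_1)\{\dot\Psi/\Phi-\Gamma(\mathbf 1^\top\omega)\mathcal K\}=0,\qquad s=2,\dots,T.$$

Equivalently, the expression in braces depends on $\omega$ only through $\mathbf 1^\top\omega$. This is (4.2).

It remains to check that $\dot\kappa''(0)=0$. We have $\dot\Gamma(0)=E(S\mid W)=0$ and $\Lambda'(0)=\mathrm i$. Expanding (4.2) to second order in $\omega\perp\mathbf 1$ gives

$$E(S\varrho_1\mid W)=A_1\dot u_1,\qquad E(S\varrho_2\mid W)=A_2\{\dot v-\dot\kappa''(0)v\}. \tag{A.9}$$

Since $\dot v=\dot u_2(S)$, we conclude that $\dot\kappa''(0)=0$.

(iii) Now (A.9) holds with $\dot\kappa''(0)=0$. It identifies $\dot u_j$ with $\dot u_j(S)$, and shows that $S$ is orthogonal to the influence function of each $\mathcal M_0$.

The equivalence in (ii) gives (A.6) on $\mathbb R^T$, with $\dot\Lambda=-\mathrm i\dot\kappa'$. By (A.8), the first brace in (A.7) then equals $\dot\Lambda(a_s)\mathsf B_s-\dot\Lambda(a_1)\mathsf B_1$.

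Repeat the calculation leading to (A.8) with $s=2$ and the frequency vector of $\eta_x$, whose second coordinate is zero. It gives $\dot{\mathsf N}-\Lambda\dot{\mathsf D}=\dot\Lambda\mathsf D$ for every weight. Substitution in (A.7) yields $\dot{\mathcal M}=0$. □

**Proof of Theorem 1.** Clearly $\mathcal M_0=0$. Given $W$, the variable $\mu-e^\circ$ is independent of $(\nu_1,\nu_2)$. Since $E\nu_2=0$, there is a number $z(w,x)$ such that

$$\mathsf N(w,x)=\varphi_1(x)z(w,x),\qquad \mathsf D(w,x)=\varphi(x)z(w,x).$$

Put

$$z_t=E\Big\{w\sigma_t\Gamma\Big(\sum_ja_j/\sigma_j\Big)\prod_{j\ne1,s}\varphi(a_j)\Big\}.$$

Then

$$\mathsf B_t=\varphi(a_s)\varphi(a_1)z_t,\qquad \mathsf C=\varphi_1(a_s)\varphi(a_1)z_s-\varphi(a_s)\varphi_1(a_1)z_1 .$$

Substitution in (3.3) gives $\mathcal M=0$. No division by $\varphi$ was used.

The argument holds for every law of $W$. Apply it to the mixture $(1-\epsilon)Q+\epsilon\delta_{W_0}$ and differentiate at $\epsilon=0$. This shows that the part of $\psi^{(j)}$ formed from the terms $\chi-E\chi$ has conditional mean zero at $W=W_0$. The terms $\Xi_1$ and $\Xi_2$ are conditionally centred as well. □

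**Proof of Theorem 2.** Let $\Sigma$ be the covariance matrix of $(\psi_n^{(0)},\psi_n)$, partitioned like $\hat\Sigma$. Put

$$\Pi_n=\Sigma_{01}(\Sigma_{11}+L^{-1}I_L)^{-1},\qquad \Omega_n=\operatorname{Var}(\psi_n^{(0)}-\Pi_n\psi_n).$$

The vector $\Pi_n^\top c$ solves a ridge problem, so

$$c^\top\Omega_nc\le\min_{y\in\mathbb R^L}\{\operatorname{Var}(c^\top\psi_n^{(0)}-y^\top\psi_n)+|y|^2/L\}. \tag{A.10}$$

Taking $y=0$ shows that $\Omega_n$ is uniformly bounded.

(i) The coordinates of $(\psi_n^{(0)},\psi_n)$ have variances at most $L^C$. By (A.1), Hölder's inequality and Assumption 1, their absolute moments of order $9/4$ are at most $L^CK^{1/8}$.

Rosenthal's inequality therefore bounds the $9/4$ moments of $\sqrt{3k}\,\mathbb P_r(\psi_n^{(0)},\psi_n)$ by $L^C$. Apply the von Bahr–Esseen inequality, with exponent $9/8$, to products of their coordinates. Together with Lemma A.2, this gives

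$$\|\hat\Sigma-\Sigma\|=O_p(L^CR^{-1/9})$$

uniformly over $\Theta$. The inverses in $\hat\Pi$ and $\Pi_n$ have norm at most $L$. So the same bound, with a larger $C$, holds for $\hat\Pi-\Pi_n$ and $\hat\Omega_n-\Omega_n$.

Now $\sqrt n\,\bar{\mathcal M}=O_p(L^C)$, and $L^CR^{-1/9}\to0$ for every $C$. With $n'=3kR\sim n$, Lemma A.2 yields

$$\sqrt n(\hat\beta_n-\beta)=n'^{-1/2}\sum_{i=1}^{n'}(\psi_n^{(0)}-\Pi_n\psi_n)(Z_i)+o_p(1).$$

The Lyapunov sum of order $9/4$ is at most $L^C(K/n)^{1/8}$, which tends to zero. Apply Lyapunov's theorem along arbitrary sequences in $\Theta$, passing to subsequences on which $\Omega_n$ converges. This proves (i).

(ii) Couple $Z_n\sim P_{\theta_n}$ and $Z\sim P_\theta$ so that they share $W$ and $P(Z_n\ne Z)\to0$. Each fixed $\chi$, its first derivatives, and $\varrho_1,\varrho_2$ then converge in probability. They converge in $L^2$ as well, because they are bounded by $C(1+|e|)^2$ and $e$ has bounded moments of order $9/2$.

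It follows that the functionals $\lambda_j^\chi$ converge in norm, and that their projected representers converge in $\mathcal U_j$. The conditional variances of the $\varrho_j$ are uniformly bounded. Dominated convergence therefore shows that each fixed $\psi_n^{(j)}$ under $\theta_n$ converges in $L^2$ to $\psi^{(j)}$ under $\theta$.

In (A.10), take any fixed $y$ with finitely many nonzero coordinates and let $n\to\infty$. The infimum of the resulting bound over such $y$ is $c^\top\Omega c$. □

**Proof of Theorem 3.** Fix $c\ne0$. Let $u^c$ represent $(b,h)\mapsto c^\top b$ in the equivalent inner product $E(m_u^\top Hm_{u'})$. Put $d=Hm_{u^c}$ and $S=d^\top e$. Then $\mathbf 1^\top d=0$, and $H\Delta H=H$ gives $ES^2=c^\top\Omega_{\rm GLS}c>0$.

Write $d^\top e=\sum_{s\ge2}d_s(e_s-e_1)$. By density of the weights in $\mathcal M_0$, the space $\mathcal H$ contains

$$d^\top e-\Xi_1[u\mapsto E(d^\top m_u)]=S-c^\top\psi^{(0)}.$$

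So $c^\top\psi^*$ is also the residual of $S$. Hence $c^\top\Omega c\le c^\top\Omega_{\rm GLS}c$, with equality if and only if $S\perp\mathcal H$. Moreover

$$\dot\Psi(\omega)=\Psi(\omega)\sum_td_t\sigma_t\Lambda(a_t) \tag{A.11}$$

wherever $\Phi\ne0$.

If $F$ is normal, then $\Lambda(x)=\mathrm ix$. Also $\Delta d=m_{u^c}-\bar m\mathbf 1$ for a scalar function $\bar m$ of $W$. So (4.2) holds with $\dot u_1=u^c$, $\dot v=0$, $\dot\kappa=0$ and $\dot\Gamma(z)=-\mathrm iz\bar m\Gamma(z)$. Lemma A.3(iii) gives equality.

Now let $F$ be nonnormal and suppose that $S\perp\mathcal H$. Shrink the interval of Lemma A.3(i) so that $\Psi\ne0$ for $a\in\mathcal X^T$. This can be done uniformly in $W$, by Assumption 1.

By (A.5), (A.6) and (A.11), the quantity $J_t(a_t)+\mathrm id_tv_t\Lambda'(a_t)$ is the same for all $t$. The $a_t$ vary freely and $T\ge2$, so it does not depend on $a_t$. Comparing $a_t=x$ with $a_t=0$ gives

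$$-\mathrm id_tv_t\{\Lambda'(x)-\Lambda'(0)\}=\dot\sigma_t\{\Lambda(x)+x\Lambda'(x)\}+\sigma_t\dot\Lambda(x).$$

If $\Lambda'$ were constant on $\mathcal X$, then $\varphi(x)=e^{-x^2/2}$ near zero and $F$ would be normal. So we can choose $x$ with $\Lambda'(x)\ne\Lambda'(0)$.

The display then shows that $d_t=h(V_t)$ for a single $h\in\mathcal U_2$ and all $t$. But $A_2h=\mathbf 1^\top d=0$, so $h=0$ by Assumption 2. This contradicts $ES^2>0$. □

**Proof of Theorem 4.** Integration by parts gives

$$E\{\ell(\nu_1)e^{\mathrm ix\nu_1}\}=\mathrm ix\varphi(x),\qquad E[\{\nu_1\ell(\nu_1)-1\}e^{\mathrm ix\nu_1}]=x\varphi'(x). \tag{A.12}$$

For $\dot u=(\dot u_1,\dot u_2)$, define

$$S[\dot u]=E\Big(\sum_t\Big[\frac{\dot m_t}{\sigma_t}\ell(\nu_t)+\frac{\dot\sigma_t}{\sigma_t}\{\nu_t\ell(\nu_t)-1\}\Big]\Bigm|Z\Big).$$

By (A.12), this satisfies (4.2) with $\dot\kappa=\dot\Gamma=0$. By Assumption 5, $\|S[\dot u]\|_2\le C\|\dot u\|$.

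By Lemma A.3, every $S\in\mathcal T$ has $E(S\psi^*)=E(S\psi^{(0)})=\dot\beta$, and the coordinates of $\psi^*$ belong to $\mathcal T$. All values of $\dot\beta$ occur, so $\Omega$ is nonsingular. The minimum in the theorem is then attained at $S=b^\top\Omega^{-1}\psi^*$.

Let $S=c^\top\psi^*$ with $c\ne0$, and put

$$S_n=S-S\big[\big((I-P_{jn})\dot u_j(S)\big)_{j=1,2}\big].$$

Then $S_n\in\mathcal T$, $S_n\to S$ in $L^2$, and $\dot u_j(S_n)\in\mathcal U_{jn}$. By (A.4),

$$E(S_n\psi_n^{(j)})=E(S_n\psi^{(j)})=0\qquad\text{for all }j\ge1 .$$

The Cauchy–Schwarz inequality gives

$$c^\top\Omega_nc\ge\frac{\{E(S_nc^\top\psi_n^{(0)})\}^2}{ES_n^2}\to c^\top\Omega c .$$

With Theorem 2(ii) this shows $\Omega_n\to\Omega$, and Theorem 2(i) completes the proof. □

**Proof of Theorem 5.** By a diagonal argument, the middle expression in the theorem is a limit of risks along a sequence $\theta_n\to\theta$. Theorem 2 bounds it by $\int\mathcal L\,d\mathcal N(0,c^\top\Omega c)$. It remains to prove the lower bound for the first expression.

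Put $S=c^\top\psi^*$ and $\varsigma^2=ES^2=c^\top\Omega c$. We may assume $\varsigma>0$. By Lemma A.3(ii), $S$ satisfies (4.2) with $\dot\kappa\in C^3$. Also $c^\top\dot\beta=E(Sc^\top\psi^{(0)})=\varsigma^2$.

Taking $\omega=(z,0,\dots,0)$ in (4.2) gives

$$\dot\Gamma(z)=\frac{\dot\Psi(\omega)}{\varphi(\sigma_1z)}-\Gamma(z)\mathcal K(\omega).$$

Hence $\dot\Gamma(0)=0$ and $\dot\Gamma(-z)=\overline{\dot\Gamma(z)}$. By Assumption 6, on each compact interval,

$$\|\dot\Gamma\|_{C^3}\le C\{1+E(S^2\mid W)^{1/2}+|\dot m_1|+|\dot\sigma_1|\}\in L^2(Q). \tag{A.13}$$

*Step 1: a nearby point.* Let $\varpi$ be the convolution of the densities proportional to $(\sin y/y)^6$ and $(1+y^2)^{-3}$. It is even and has finite moments of every order below 5. It satisfies $|\varpi'|\le3\varpi$ and $\varpi(y)\ge C^{-1}(1+y^2)^{-3}$. Its characteristic function $\hat\varpi$ is $C^4$ with compact support.

Take $\zeta_0,\dots,\zeta_T$ i.i.d. with density $\varpi$, independent of everything else. Put

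$$\mu^\delta=\mu+\delta\zeta_0,\qquad \nu_t^\delta=\nu_t+\delta\zeta_t,\qquad e_t^\delta=\mu^\delta+\sigma_t\nu_t^\delta,\qquad Z^\delta=(m+e^\delta,W).$$

After the variance of $\nu_t^\delta$ is absorbed in $v$, this is model (1.1) at a point $\theta_\delta$. For small $\delta$ it satisfies Assumptions 1 and 3 with a constant smaller than $C_0$. Given $W$, the vector $Y$ has a density, and translation is continuous in $L^1$. Hence $\operatorname{dist}(\theta_\delta,\theta)\to0$.

Let $f_\delta$ be the density of $\nu_t^\delta$, and $p_\delta(\cdot\mid W)$ the conditional density of $\mu^\delta$. Both are at least $C_\delta^{-1}(1+y^2)^{-3}$, uniformly in $W$. The function $\ell_\delta=-f_\delta'/f_\delta$ is bounded.

*Step 2: scores at that point.* Define real functions $h_F$ and $h_G(\cdot\mid W)$ by

$$\int e^{\mathrm ixy}h_F(y)\,dy=\dot\kappa(x)\varphi(x)\hat\varpi(\delta x),\qquad \int e^{\mathrm izy}h_G(y\mid W)\,dy=\dot\Gamma(z)\hat\varpi(\delta z).$$

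The right sides are $C^3$ with compact support. Plancherel's theorem and (A.13) give

$$\int h_F^2(1+y^2)^3\,dy<\infty,\qquad E\int h_G^2(1+y^2)^3\,dy<\infty .$$

Consequently $h_F/f_\delta$ and $h_G/p_\delta$ are square integrable under the law of the perturbed variables. The conditions at zero on $\dot\kappa$ and $\dot\Gamma$ give $\int y^jh_F=0$ for $j=0,1,2$, and $\int h_G=0$. Put

$$S^\delta=\sum_t\Big[\frac{\dot m_t}{\sigma_t}\ell_\delta(\nu_t^\delta)+\frac{\dot\sigma_t}{\sigma_t}\{\nu_t^\delta\ell_\delta(\nu_t^\delta)-1\}+\frac{h_F}{f_\delta}(\nu_t^\delta)\Big]+\frac{h_G}{p_\delta}(\mu^\delta\mid W),$$

$$S^\zeta=-\sum_t\frac{\dot\sigma_t}{\sigma_t}\Big\{\zeta_t\frac{\varpi'}{\varpi}(\zeta_t)+1\Big\}.$$

Apply (A.12) to $f_\delta$, whose characteristic function is $\varphi(x)\hat\varpi(\delta x)$, and to $\varpi$. In the scale term, differentiating the factor $\varphi$ produces the scale term of $\mathcal K$. Differentiating the factor $\hat\varpi$ produces the contribution of $S^\zeta$. Thus, by (4.2),

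$$E\{(S^\delta-S^\zeta)e^{\mathrm i\omega^\top e^\delta}\mid W\}=\dot\Psi(\omega)\,\hat\varpi(\delta\mathbf 1^\top\omega)\prod_t\hat\varpi(\delta a_t)=E(Se^{\mathrm i\omega^\top e^\delta}\mid W).$$

Uniqueness of Fourier transforms gives

$$E(S^\delta\mid Z^\delta)=E(S\mid Z^\delta)+E(S^\zeta\mid Z^\delta). \tag{A.14}$$

The last term tends to zero in $L^2$ as $\delta\to0$. To see this, let $p_W$ be the conditional density of $e$. Since $E(S^\zeta\mid W)=0$,

$$E|E(S^\zeta\mid Z^\delta)|\le E\Big\{|S^\zeta|\,\big\|p_W(\cdot-\delta(\zeta_0+\sigma_t\zeta_t)_t)-p_W\big\|_1\Big\}\to0$$

by dominated convergence. The squares of these conditional expectations are uniformly integrable, because $S^\zeta\in L^2$ does not depend on $\delta$. Hence (A.14) yields

$$\|E(S^\delta\mid Z^\delta)\|_2\le\varsigma+o(1).$$

*Step 3: a submodel.* Fix $\delta$ and keep $\dot\beta$ unchanged. Make the following approximations in $S^\delta$, so closely that the result $S^\circ$ is within $\delta$ of $S^\delta$ in $L^2$.

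- Replace $\dot g$ and $\dot v$ by polynomials $\dot g^\circ$ and $\dot v^\circ$, with $\int\dot g^\circ=0$.
- Replace $h_F/f_\delta$ by a smooth compactly supported $\phi_F$ orthogonal to $1,y,y^2$ in $L^2(f_\delta)$. This is possible because a dense subspace meets a closed subspace of finite codimension in a dense subset of it.
- Replace $h_G/p_\delta$ by a bounded $\phi_G$ with conditional mean zero given $W$.

Consider the path

$$\beta+\epsilon\dot\beta,\qquad g+\epsilon\dot g^\circ,\qquad v+\epsilon\dot v^\circ,\qquad f_\delta(1+\epsilon\phi_F),\qquad p_\delta(1+\epsilon\phi_G).$$

The errors have mean zero and the same variance all along it. After the normalization in Step 1, the path lies in $\Theta_\rho$ once $\delta$, and then $|\epsilon|$, are small enough.

The square root of the density of $(\mu^\delta,Z^\delta)$ is continuously differentiable in $\epsilon$, and its Fisher information is finite and continuous. So this family is differentiable in quadratic mean [22, Lemma 7.6], with score $S^\circ$. That property is preserved when only a function of the data is observed, the new score being the conditional expectation of the old one [16].

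The observed submodel therefore has score $E(S^\circ\mid Z^\delta)$ and information $I_\delta\le\varsigma^2+o(1)$. This information is positive, since $E(S^\circ Me^\delta\mid W)=A_1(\dot\beta,\dot g^\circ)$ is nonzero by Assumption 2. The derivative of $c^\top\beta$ along the path is $\varsigma^2$.

We now apply the local asymptotic minimax theorem [12; 22, Theorem 8.11]. It concerns a one-parameter model that is differentiable in quadratic mean with information $I>0$, and a target with derivative $\dot\psi$. It states that the limiting maximal risk of any estimator sequence, over any neighbourhood, is at least $\int\mathcal L\,d\mathcal N(0,\dot\psi^2/I)$.

For each $\rho>0$, the minimax risk over $\Theta_\rho$ is thus asymptotically at least $\int\mathcal L\,d\mathcal N(0,\varsigma^4/I_\delta)$. Letting $\delta\to0$ completes the proof. □

**Proof of Theorem 6.** Here $H=M/\sigma^2$, and $MXb$ is orthogonal to every function of $U$. This gives the formula for $\Omega_{\rm GLS}$.

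Since $\mu$ is a function of $W$, the vector $\nu$ is a function of $Z$. By (A.12),

$$S_b=\sigma^{-1}\sum_t(MXb)_t\,\ell(\nu_t)$$

belongs to $\mathcal T$, with $\dot u_1=(b,0)$, $\dot v=0$, $\dot\kappa=0$ and $\dot\Gamma(z)=-\mathrm izT^{-1}\mathbf 1^\top Xb\,\Gamma(z)$.

Any $S\in\mathcal T$ with $\dot\beta=b$ can be written as

$$S=S_b+S[((0,\dot g),\dot v)]+S',$$

where $S'\in\mathcal T$ has $\dot u_1=0$ and $\dot u_2=0$. The middle term is a function of $(U,V,\nu)$. It is orthogonal to $S_b$ because $E(MX\mid U,V)=0$.

For $S'$, the right side of (4.2) is symmetric in $\omega$. So, given $W$, the variable $S'$ is a symmetric function of $\nu_1,\dots,\nu_T$. It is orthogonal to $S_b$ because $\mathbf 1^\top MXb=0$.

Theorem 4 now gives $b^\top\Omega^{-1}b=ES_b^2=I(F)\,\sigma^{-2}E|MXb|^2$. □

## References

[1] C. Ai, X. Chen, Efficient estimation of models with conditional moment restrictions containing unknown functions, Econometrica 71 (2003) 1795–1843.

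[2] C. Ai, J. You, Y. Zhou, Estimation of fixed effects panel data partially linear additive regression models, Econom. J. 17 (2014) 83–106.

[3] M. Arellano, S. Bonhomme, Identifying distributional characteristics in random coefficients panel data models, Rev. Econ. Stud. 79 (2012) 987–1020.

[4] F. Argañaraz, J.C. Escanciano, Debiased machine learning for unobserved heterogeneity: high-dimensional panels and measurement error models, arXiv:2507.13788.

[5] B.H. Baltagi, D. Li, Series estimation of partially linear panel data models with fixed effects, Ann. Econ. Finance 3 (2002) 103–116.

[6] P.J. Bickel, On adaptive estimation, Ann. Statist. 10 (1982) 647–671.

[7] S. Bonhomme, Functional differencing, Econometrica 80 (2012) 1337–1385.

[8] I. Botosaru, J.L. Powell, Moments of random coefficients in short panels, arXiv:2608.31085.

[9] G. Chamberlain, Efficiency bounds for semiparametric regression, Econometrica 60 (1992) 567–596.

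[10] X. Chen, A. Santos, Overidentification in regular models, Econometrica 86 (2018) 1771–1817.

[11] A. Feuerverger, P. McDunnough, On the efficiency of empirical characteristic function procedures, J. R. Stat. Soc. Ser. B 43 (1981) 20–27.

[12] J. Hájek, Local asymptotic minimax and admissibility in estimation, Proc. Sixth Berkeley Symp. Math. Statist. Probab. 1 (1972) 175–194.

[13] J. Hu, J. You, X. Zhou, Improved estimation of fixed effects panel data partially linear models with heteroscedastic errors, J. Multivariate Anal. 154 (2017) 96–111.

[14] I. Kotlarski, On characterizing the gamma and the normal distribution, Pacific J. Math. 20 (1967) 69–76.

[15] S.S. Lavenberg, P.D. Welch, A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations, Management Sci. 27 (1981) 322–335.

[16] L. Le Cam, G.L. Yang, On the preservation of local asymptotic normality under information loss, Ann. Statist. 16 (1988) 483–520.

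[17] T. Li, Q. Vuong, Nonparametric estimation of the measurement error model using multiple indicators, J. Multivariate Anal. 65 (1998) 139–165.

[18] W.K. Newey, Adaptive estimation of regression models via moment restrictions, J. Econometrics 38 (1988) 301–339.

[19] W.K. Newey, Convergence rates and asymptotic normality for series estimators, J. Econometrics 79 (1997) 147–168.

[20] W.K. Newey, J.M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

[21] A. Schick, On efficient estimation in regression models, Ann. Statist. 21 (1993) 1486–1521.

[22] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.
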